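# Learning from Language Feedback with Nearly Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Language Feedback (LLF), an agent maximizes a reward that it never sees, guided by text that it reads through a hypothesis verifier. Xu et al. (2025) bound the regret of their algorithm HELiX by $\widetilde O(T^{3/4}(\log N)^{1/4}\sqrt{\dim_{TE}})$ for $N$ hypotheses and transfer eluder dimension $\dim_{TE}$. They ask for a refinement of this dimension that is also a lower bound. We introduce the *transfer eluder value* and an algorithm, LACE, whose regret is controlled by it. Under the same assumptions, LACE always meets the HELiX guarantee, and it has polylogarithmic regret on problems where HELiX has linear regret. When an adversary may restrict the available actions, the value is also a lower bound for each individual problem, up to a factor that measures the verifier's inefficiency. For an efficient verifier, LACE is then minimax optimal on every problem up to a factor $O(\log^2(NT))$, without knowing how feedback is generated. We show that no such guarantee is possible if all actions are always available, and that the $T^{3/4}$ bound cannot be improved in terms of its own parameters.

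## 1 Introduction

Agents built on language models are often corrected in words. A reply such as "that flight leaves too early" rules out many flights at once without saying what any of them is worth. A theory of learning from such replies should say how much regret they leave unavoidable, and how an agent should act to incur no more.

Xu et al. (2025) gave this setting a mathematical form, which they call Learning from Language Feedback (LLF). Their main theorem bounds the regret of the optimistic algorithm HELiX by
$$\widetilde O\big(T^{3/4}(\log N)^{1/4}\sqrt{\dim_{TE}}\big),\tag{1}$$
where $T$ is the horizon, $N$ is the size or covering number of the hypothesis space, and $\dim_{TE}$ is the transfer eluder dimension. To our knowledge this remains the best general guarantee. Xu et al. point out that easy problems can have a large dimension, and they leave open whether it can be refined into a lower bound. We make three contributions.

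**First, we refine the transfer eluder dimension.** The *transfer eluder value* is computed from the same rewards and expected verifier losses. The dimension measures how long a poor choice of actions can leave the reward uncertain. The value measures what that uncertainty costs under a good choice. It is at most a constant times the bound given by the dimension, and it can be exponentially smaller.

**Second, we strengthen (1) under the same assumptions.** Our algorithm LACE satisfies both (1) and a bound in terms of the value (Theorem 1). It also adapts, without tuning, to every rate between $T^{3/4}$ and $\sqrt T$ that the verifier's noise permits. In a simple guessing game its regret is $O(\log^2T)$, while that of HELiX is at least $T/4$.

**Third, we prove lower bounds.** If an adversary chooses which actions are available, the value bounds the minimax regret of each problem from below (Theorem 2). For efficient verifiers the upper and lower bounds agree up to logarithmic factors, whatever the regret rate. Some such change of protocol is necessary (Proposition 2). We also show that all three exponents in (1) are optimal (Theorem 3), so a polynomial improvement requires a finer measure.

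## 2 Learning from Language Feedback

### 2.1 Formal Setup

We use the model of Xu et al. (2025). There is a finite action set $\mathcal A$, a countable feedback space $\mathcal O$, and a space $\mathcal H$ of $N\ge2$ hypotheses. Appendix A.3 treats covering numbers. A hypothesis $\eta$ determines rewards $r_\eta:\mathcal A\to[0,1]$ and a feedback distribution $f_\eta(a)$ for each action. The true hypothesis $\eta^*$ is unknown, and we write $r^*=r_{\eta^*}$ and $f^*=f_{\eta^*}$. The following collects their Assumptions 1–3.

**Assumption 1.** The agent knows the reward mapping $\eta\mapsto r_\eta$ and a verifier loss $\ell:\mathcal A\times\mathcal O\times\mathcal H\to[0,1]$. Feedback is unbiased: for all $a$ and $\eta$, the function $\eta'\mapsto\mathbb E_{O\sim f_\eta(a)}\ell(a,O,\eta')$ is minimized at $\eta$.

The agent is not given the feedback mapping $\eta\mapsto f_\eta$.

In round $t=1,\dots,T$, the agent is shown a nonempty *menu* $S_t\subseteq\mathcal A$. It plays $A_t\sim p_t$ from the menu and observes only $O_t\sim f^*(A_t)$. Menus may depend on past actions and feedback. The original protocol is the case $S_t=\mathcal A$, and all our upper bounds apply to it.

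Define the gap $g^S_\eta(a)=\max_{a'\in S}r_\eta(a')-r_\eta(a)$. We extend functions of actions and hypotheses linearly to distributions $p$ and nonnegative weights $W$. For example, $g^S_W(p)=\sum_{\eta,a}W(\eta)p(a)g^S_\eta(a)$. Then
$$\mathrm{Regret}(T)=\sum_{t=1}^Tg^{S_t}_{\eta^*}(p_t).$$
The *minimax regret* $\mathfrak R_T$ of a problem is the least expected regret that an agent can guarantee against all true hypotheses and menu rules. In this definition the agent may know the feedback mapping. Logarithms are natural unless marked, and $C$ denotes a universal constant.

### 2.2 Measuring Information in Feedback

Write $X(a,o;\eta,\eta')=\ell(a,o,\eta)-\ell(a,o,\eta')$. The *margin* of action $a$ against hypothesis $\eta$ is
$$\Delta(a,\eta)=\mathbb E_{O\sim f^*(a)}X(a,O;\eta,\eta^*)\in[0,1].$$
Two properties relate margins to statistical evidence. Our algorithm is told neither.

**Definition 1 (Noise level).** For $\kappa\in[0,1]$ and $B\ge1$, the verifier is *$(\kappa,B)$-Bernstein* at $\eta^*$ if $\mathbb E_{O\sim f^*(a)}X(a,O;\eta,\eta^*)^2\le B\,\Delta(a,\eta)^\kappa$ for all $a,\eta$.

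With $0^0=1$, every verifier is $(0,1)$-Bernstein, so this adds no assumption. If $\eta^*$ never incurs loss, the verifier is $(1,1)$-Bernstein.

**Definition 2 (Efficiency).** Let $h^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$. For $\rho>0$, the verifier is *$\rho$-efficient* at $\eta^*$ if $h^2(f^*(a),f_\eta(a))\le\rho\,\Delta(a,\eta)$ for all $a,\eta$.

Efficiency says that the verifier notices the differences present in the feedback. Only our lower bound uses it, and any lower bound based on margins needs such a condition: the feedback could spell out $\eta^*$ while $\ell\equiv0$. If feedback is deterministic and $\ell(a,o,\eta)=\mathbb 1\{o\ne f_\eta(a)\}$, then $\kappa=B=\rho=1$.

## 3 Learnability

### 3.1 Transfer Eluder Value

We first recall the dimension, together with a version that ignores order, modeled on the star number of Foster et al. (2021b).

**Definition 3.** Let $d(\epsilon)$ be the supremum of those $n$ for which there are $u\ge\epsilon$, actions $a_1,\dots,a_n$ and hypotheses $\eta_1,\dots,\eta_n$, with repetitions allowed, such that for every $j$,
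$$|r_{\eta_j}(a_j)-r^*(a_j)|>u\qquad\text{and}\qquad\sum_{i<j}\Delta(a_i,\eta_j)\le u^2.$$
The *transfer star number* $\mathfrak s(\epsilon)$ is defined in the same way with $\sum_{i\ne j}$. If either number is zero, we set it to one.

The transfer eluder dimension also lets the reference $\eta^*$ vary with $j$. Hence $\mathfrak s(\epsilon)\le d(\epsilon)\le\max\{1,\dim_{TE}(\mathcal H,\ell,\epsilon)\}$.

In Definition 3 the actions are chosen to be as unhelpful as possible. Our refinement lets an adversary choose only the menus, and it charges for gaps in place of prediction errors.

**Definition 4 (Transfer eluder value).** Fix $\beta>0$. An adversary announces a prior $\nu$ on $\mathcal H$. In each round it offers a menu $S_t$, and a player answers with a distribution $\pi_t$ on $S_t$. The hypotheses that are *live* in round $t$ are
$$U_t=\Big\{\eta:\sum_{i<t}\Delta(\pi_i,\eta)\le\beta\Big\}.$$
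The transfer eluder value at $\eta^*$ is
$$\mathsf V_T(\beta)=\sup_\nu\ \max_{S_1}\inf_{\pi_1}\cdots\max_{S_T}\inf_{\pi_T}\ \sum_{t=1}^T\sum_{\eta\in U_t}\nu(\eta)\,g^{S_t}_\eta(\pi_t).$$

This game involves no observations and no hidden information. The player knows $\eta^*$ and all the margins, and pays each hypothesis until it has been refuted. We will see that an agent who knows neither can do almost as well.

### 3.2 The Value Is No Worse Than the Dimension

**Proposition 1.** For all $\beta>0$ and $\epsilon\in(0,1)$,
$$\mathsf V_T(\beta)\le24\Big(T\epsilon+2d(\epsilon)+4\sqrt{d(\epsilon)\beta T}\Big),$$
$$\mathsf V_T(\beta)\le2T\epsilon+4\log(1/\epsilon)\sqrt{\mathfrak s(\epsilon)(\beta+1)T}.$$

At $\beta\asymp\sqrt{T\log N}$, the first bound has the order of (1). The proof is in Appendix B.1.

### 3.3 The Value Can Be Exponentially Smaller

**Example 1 (Too early or too late).** Let $\mathcal A=\mathcal H=\{1,\dots,N\}$ and $r_\eta(a)=(1-\frac{\eta}{2N})\mathbb 1\{a=\eta\}$. The feedback says whether $a<\eta$, $a=\eta$ or $a>\eta$, and $\ell(a,o,\eta)=\mathbb 1\{o\ne f_\eta(a)\}$. For $\eta^*=N$ and $\epsilon<1/2$, the choice $a_j=\eta_j=j$ shows that $d(\epsilon)\ge N-1$.

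In contrast, $\mathsf V_T(\beta)\le2\beta+1$ at every $\eta^*$. The player chooses $\eta^*$ if it is on the menu. Otherwise it randomizes uniformly over the nearest available action on each side of $\eta^*$. Hypotheses outside the menu have zero gap, and so does $\eta^*$. All others have margin at least $1/2$. Thus $g_\eta^{S_t}(\pi_t)\le2\Delta(\pi_t,\eta)$, and each hypothesis is paid at most $2\beta$ before its last live round.

HELiX does suffer from the large dimension here. Let $\eta^*=N=2T$. Its first action $A_0$ is uniform, so $A_0\le T$ with probability $1/2$. Every hypothesis above all previous actions has zero loss and stays in its confidence set. While two such hypotheses remain, HELiX acts optimistically and plays the smallest member of that set. The largest action played therefore grows by at most one per round. If $A_0\le T$, none of the $T$ actions equals $N$. The expected regret is at least $T/4$, for any choice of confidence levels.

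## 4 LACE Algorithm

LACE (Leader And Challenger Elimination) is built on an exploration rule $\phi(S,W)$ that uses only the reward mapping. Given a menu $S$ and weights $W$, let $a_\eta$ maximize $r_\eta$ on $S$. Let the *leader* $\hat a$ minimize $g_W^S$ on $S$, and put
$$G=G(S,W)=g^S_W(\hat a).$$
Ties are broken in a fixed order. If $G=0$, the rule plays $\hat a$. Otherwise:

1. Draw $\eta$ with probability $W(\eta)g^S_\eta(\hat a)/G$.
2. Play the *challenger* $a_\eta$ with probability $G/(2g^S_W(a_\eta))$, and play $\hat a$ otherwise.

We write $\phi(S,W)$ for the law of the action. It does not change when $W$ is rescaled.

The weights favor surviving hypotheses under which the agent has so far done badly. Hypotheses are eliminated using the statistics
$$K_t^\lambda(\eta,\eta')=\sum_{i\le t}\log\big(1+\lambda X(A_i,O_i;\eta,\eta')\big).$$

> **Algorithm 1: LACE**
>
> **Input:** reward mapping, verifier $\ell$, horizon $T$, failure probability $\delta\in(0,1]$.
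>
> Set $k=\lceil\log N\rceil+1$, $J=\lceil\log_2(2T)\rceil$, $L=\log(2NJ/\delta)$, $\mathcal H_1=\mathcal H$ and $x_0\equiv k$.
>
> For $t=1,\dots,T$:
> 1. Set $\omega_t(\eta)=x_{t-1}(\eta)^{k-1}\,\mathbb 1\{\eta\in\mathcal H_t\}$.
> 2. Receive $S_t$, play $A_t\sim p_t=\phi(S_t,\omega_t)$, and observe $O_t$.
> 3. Set $x_t(\eta)=x_{t-1}(\eta)+g_\eta^{S_t}(p_t)\,\mathbb 1\{\eta\in\mathcal H_t\}$.
> 4. Let $\mathcal H_{t+1}$ consist of the $\eta\in\mathcal H_t$ with $K_t^\lambda(\eta,\eta')\le2L$ for all $\eta'\in\mathcal H$ and $\lambda\in\{2^{-1},\dots,2^{-J}\}$.

If the surviving hypotheses share an optimal action, then $G=0$ and LACE plays one. It thus keeps the consensus step of HELiX.

### 4.1 Analysis

**Theorem 1.** Let Assumption 1 hold, and fix any menu rule. Suppose that the verifier is $(\kappa,B)$-Bernstein at $\eta^*$, as is always true for $(\kappa,B)=(0,1)$. Put
$$\beta_T=100\,T\,(BL/T)^{1/(2-\kappa)}.$$
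With probability at least $1-\delta$, LACE satisfies both
$$\mathrm{Regret}(T)\le C\log N\,\big(1+\mathsf V_T(\beta_T)\big)\tag{2}$$
and, for every $\epsilon\in(0,1)$,
$$\mathrm{Regret}(T)\le C\Big(T\epsilon+\sqrt{d(\epsilon)}\;T\,(BL/T)^{1/(4-2\kappa)}\Big).\tag{3}$$

The proof is in Appendix A. Taking $\delta=1/T$ gives bounds in expectation with $L=O(\log(NT))$.

With $\kappa=0$ and $\epsilon=T^{-2}$, the resolution used in the proof of Xu et al., bound (3) recovers (1). With $\kappa=1$ it gives $O(\sqrt{d(\epsilon)BLT})$, a rate that they state for squared loss.

The main improvement is (2). By Proposition 1, it replaces the dimension by the star number at the cost of logarithmic factors, and it can be smaller still. In Example 1 with $N=2T$, it gives regret $O(\log^2T)$ in the original protocol.

### 4.2 The Value Is a Lower Bound for Each Problem

**Theorem 2.** Consider any problem satisfying Assumption 1, and any $\eta^*$ at which the verifier is $\rho$-efficient. For all $T$ and all $\beta>0$,
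$$\mathfrak R_T\ \ge\ \frac{2^{-14}\,\mathsf V_T(\beta)}{1+12\rho\beta}.$$

The proof is in Appendix B.2. Taking $\beta=\beta_T$ and substituting in (2) gives the following.

**Corollary 1.** Suppose that the verifier is $(1,B)$-Bernstein and $\rho$-efficient at every hypothesis. Then, for every true hypothesis and menu rule, LACE with $\delta=1/T$ satisfies
$$\mathbb E\,\mathrm{Regret}(T)\le C(1+\rho B)\log^2(NT)\,(1+\mathfrak R_T).$$

Nothing is assumed about the structure of the rewards or the growth of $\mathfrak R_T$. The benchmark is the best agent designed for the particular problem, with knowledge of its feedback mapping.

**Remark 1 (Known feedback mappings).** Theorems 1 and 2 use only that $X$ is antisymmetric in $(\eta,\eta')$, lies in $[-1,1]$, and has nonnegative margins. If the feedback mapping is known, put $P=f_\eta(a)$ and $P'=f_{\eta'}(a)$, and take
$$X(a,o;\eta,\eta')=\frac{P'(o)-P(o)}{P'(o)+P(o)},\qquad 0/0=0.$$
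Since $\sum_o(P'+P)X=0$, the margin at $\eta^*=\eta'$ is $\Delta=\frac12\sum_o(P'-P)^2/(P'+P)$. It follows that $\mathbb E_{P'}X^2\le2\Delta$ and $h^2(P',P)\le\Delta$. So Corollary 1 holds with $B=2$ and $\rho=1$ for *every* finite class of stochastic bandit or partial monitoring models with countable observations and adversarial menus.

### 4.3 Limits of the Original Protocol

One might hope for Corollary 1 without menus. This is impossible, because an agent that knows the feedback mapping can go directly to an informative action that other agents must search for.

**Proposition 2.** For every $T$ there are $2T$ problems with the same rewards and verifier, with $N=2$ and $\kappa=B=\rho=1$, such that the following holds when $S_t=\mathcal A$. Each problem can be solved with regret at most $1$ given its feedback mapping. Every agent not given the mapping has expected regret at least $T/4$ on one of them.

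Thus, in the original protocol, no measure can bound each problem's minimax regret from below and also be attained within a factor $o(T)$ by a single LLF agent. There remains the worst case over all problems of a given dimension, which we determine next.

**Theorem 3.** Let $T,d\ge1$ and $N\ge2$ be integers, and let $\kappa\in[0,1]$. There is a $(\kappa,1)$-Bernstein problem satisfying Assumption 1, with $N$ hypotheses and $\dim_{TE}(\mathcal H,\ell,\epsilon)\le d$ for all $\epsilon>0$, with the following property. When $S_t=\mathcal A$, every agent has, for some $\eta^*$,
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac T{24}\min\Big\{1,\ \sqrt d\,\Big(\frac{\log N}T\Big)^{1/(4-2\kappa)}\Big\}.$$

This matches (3), capped at $T$, up to a constant when $N\ge T$ and up to a logarithm of $T$ otherwise. The case $\kappa=0$ shows that (1) is tight. Both results are proved in Appendix B.

## 5 Related Work

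The closest work is Xu et al. (2025), from which we take the model, the transfer eluder dimension and the use of a verifier to eliminate hypotheses. Their model formalizes the protocol of Cheng et al. (2023). Other guarantees for language feedback concern more specific settings, such as hindsight instructions (Misra et al., 2024) and pure exploration over latent constraints (Li et al., 2026).

The eluder dimension is due to Russo and Van Roy (2013). Foster et al. (2021b) relate it to the star number and prove lower bounds on gap-dependent regret in contextual bandits. Li et al. (2022) study the separation of the two by thresholds, which underlies Example 1. Faster rates under a Bernstein condition are classical (Bartlett and Mendelson, 2006), and Bakhtiari et al. (2025) combine that condition with an eluder analysis. Bound (3) follows this line. The main new ingredient in our work is the construction that turns a costly run of one algorithm into an adversary against all algorithms (Lemma 5).

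The decision-estimation coefficient gives upper and lower bounds for general model classes (Foster et al., 2021a, 2023). It has been extended to constrained adversaries and general losses (Chen and Rakhlin, 2025) and applied to contextual partial monitoring (Balagopalan et al., 2026). Our live sets are a sequential analogue of the information constraint of Foster et al. (2023). The algorithms in that literature use a known class of observation models to decide where to explore, and the matching regret bounds assume a growth condition on the coefficient. Our exploration rule uses no observation model, and we need no growth condition. In exchange, our lower bound requires menus.

Several components of LACE have precedents. These are leaders and challengers (Russo, 2016), inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), polynomial potentials (Cesa-Bianchi and Lugosi, 2003), and testing by betting (Waudby-Smith and Ramdas, 2024). The star bound in Proposition 1 uses decoupling in the manner of Zhang (2022). The statistic in Remark 1 is used for robust testing by Suresh (2021).

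## 6 Conclusion

The transfer eluder value gives a sharper regret guarantee for LLF than the transfer eluder dimension, under the same assumptions. With adversarial menus and an efficient verifier, it determines the minimax regret of each problem up to logarithmic factors. One algorithm attains it without a model of the feedback.

**Limitations and Open Questions.** The factor $\log^2(NT)$ matters when hypotheses are long texts, and we do not know whether one logarithm suffices. For general verifiers the gap between our bounds grows with $\rho\beta_T$. The adversary in Theorem 2 reacts to feedback. Such adaptivity can change minimax rates (Jin, 2026), so oblivious menus need a separate treatment. Finally, LACE enumerates the hypotheses, and we have not studied approximations that sample them from a language model.

## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
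- Bakhtiari, A., Ayoub, A., Robertson, S., Janz, D. and Szepesvári, C. (2025). Eluder dimension: localise it! NeurIPS. arXiv:2601.09825.
- Balagopalan, K., Qin, H., Jun, K.-S. and Zhang, C. (2026). Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804.
- Bartlett, P. and Mendelson, S. (2006). Empirical minimization. Probability Theory and Related Fields.
- Cesa-Bianchi, N. and Lugosi, G. (2003). Potential-based algorithms in on-line prediction and game theory. Machine Learning.
- Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- Cheng, C.-A., Kolobov, A., Misra, D., Nie, A. and Swaminathan, A. (2023). LLF-Bench: benchmark for interactive learning from language feedback. Preprint.
- Foster, D., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
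- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021a). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML.
- Foster, D., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2021b). Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT. arXiv:2010.03104.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Li, G., Kamath, P., Foster, D. and Srebro, N. (2022). Understanding the eluder dimension. NeurIPS. arXiv:2104.06970.
- Li, S., Jiang, D. and Li, J. (2026). Constraint tree exploration for learning from language feedback. arXiv:2610.09107.
- Misra, D., Pacchiano, A. and Schapire, R. (2024). Provable interactive learning with hindsight instruction feedback. ICML.
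- Russo, D. (2016). Simple Bayesian algorithms for best arm identification. COLT.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Suresh, A. T. (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. AISTATS.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. Journal of the Royal Statistical Society, Series B.
- Xu, W., Nie, A., Zheng, R., Modi, A., Swaminathan, A. and Cheng, C.-A. (2025). Formalizing learning from language feedback with provable guarantees. arXiv:2506.10341; ICML 2026.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science.

## Appendix A. Regret Analysis

### A.1 Proof Sketch

Both bounds of Theorem 1 pass through one deterministic object.

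**Definition 5.** Let $(S_t,W_t)_{t\le T}$ be menus and weights, where each $W_t$ has total mass at most one, and put $p_t=\phi(S_t,W_t)$. The sequence is *$\beta$-elusive* if
$$W_t(\eta)>0\quad\Longrightarrow\quad\sum_{i<t}\Delta(p_i,\eta)\le\beta.$$
Its *cost* is $\Gamma=\sum_tG(S_t,W_t)$. It is *dominated* if there is a probability vector $\nu$ with $W_t\le\nu$ for all $t$.

**Step 1: Confidence sets.** With high probability $\eta^*$ survives, and every survivor has cumulative margin at most $\beta_T$ (Lemma 2).

**Step 2: From regret to cost.** On that event the weights of LACE form an elusive sequence whose cost bounds the regret. A weight only grows until it is set to zero, so a common normalization makes the sequence dominated (Lemma 3).

**Step 3: From cost to dimension.** Randomly thinning an elusive sequence yields a sequence as in Definition 3 (Lemma 4). This gives (3).

**Step 4: From cost to value.** An adversary can replay a dominated sequence against any player. It withholds the actions that give information cheaply and those that the player has already shown to be safe. The exploration rule ensures that few actions need to be withheld (Lemmas 5 and 6). This gives (2).

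### A.2 Complete Analysis

We start with the exploration rule.

**Lemma 1.** Let $p=\phi(S,W)$, $G=G(S,W)>0$ and $c(a)=g_W^S(a)$. Define a distribution $q$ on $S$ by
$$q(\hat a)=\frac12,\qquad q(a)=\frac1{2G}\sum_{\eta:\,a_\eta=a}W(\eta)g^S_\eta(\hat a)\quad(a\ne\hat a).$$

1. $c(p)\le\frac32G$.
2. $p(a)\ge Gq(a)/c(a)$ for all $a\in S$.
3. If $W$ has mass at most one and $w(a)=\max_{\eta:W(\eta)>0}|r_\eta(a)-r^*(a)|$, then $G\le16\,w(p)$.
4. If $F\subseteq S$ and $q(F)\le1/8$, then $\hat a\notin F$. Moreover, for all $0\le W'\le W$ and $a\in S\setminus F$,
$$g^{S\setminus F}_{W'}(a)\ge g^S_{W'}(a)-G/4.$$

Parts 1 and 3 also hold trivially when $G=0$, with $w=0$ if $W=0$.

*Proof.* Given the sampled $\eta$, the challenger contributes $G/2$ to $c(p)$ and the leader contributes at most $G$. This proves part 1.

An action $a\ne\hat a$ is the challenger with probability $2q(a)$, so part 2 holds with equality for it. Since $c\ge G$, the leader is played with probability at least $1/2$, which is part 2 for $\hat a$.

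For part 3 we may rescale $W$ to have mass one, as this only increases $G$. Then $|r_\eta-r_W|\le2w$ whenever $W(\eta)>0$, and so
$$g^S_\eta(\hat a)+c(a_\eta)-G=[r_\eta(a_\eta)-r_\eta(\hat a)]+[r_W(\hat a)-r_W(a_\eta)]\le2w(a_\eta)+2w(\hat a).$$
The sampled $\eta$ has $g_\eta^S(\hat a)<G/2$ with probability at most $\sum_\eta W(\eta)(G/2)/G=1/2$. For any other $\eta$ the left side is at least $c(a_\eta)-G/2\ge c(a_\eta)/2$. Given such an $\eta$, each of $a_\eta$ and $\hat a$ is played with probability at least $G/(2c(a_\eta))$. The conditional mean of $w$ is then at least $G/8$, so $w(p)\ge G/16$.

For part 4, $\hat a\notin F$ because $q(\hat a)=1/2$. Removing $F$ therefore lowers the best reward under $\eta$ by at most $g_\eta^S(\hat a)\mathbb 1\{a_\eta\in F\}$. The $W$-weighted sum of these amounts is $2Gq(F)\le G/4$. ∎

**Lemma 2 (Confidence sets).** With probability at least $1-\delta$, for all $t\le T$ we have $\eta^*\in\mathcal H_t$ and
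$$\sum_{i<t}\Delta(p_i,\eta)\le\beta_T\quad\text{for all }\eta\in\mathcal H_t.\tag{4}$$

*Proof.* Fix $\eta$ and a grid value $\lambda$. Let $X_i=X(A_i,O_i;\eta,\eta^*)$. Given the past and $S_i$, it has mean $\Delta_i=\Delta(p_i,\eta)\ge0$. By Jensen's inequality its conditional second moment satisfies $v_i\le B\Delta_i^\kappa$.

The process $\prod_{i\le t}(1-\lambda X_i)$ is a nonnegative supermartingale. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, so is
$$\prod_{i\le t}\frac{\exp(\lambda\Delta_i-2\lambda^2v_i)}{1+\lambda X_i}.$$
By Ville's inequality, each exceeds $e^L$ at some time with probability at most $e^{-L}$. There are $2NJ$ such processes. Hence, with probability at least $1-\delta$, for all $t,\eta,\lambda$,
$$K^\lambda_t(\eta^*,\eta)\le L,\qquad\sum_{i\le t}(\lambda\Delta_i-2\lambda^2v_i)\le K_t^\lambda(\eta,\eta^*)+L.\tag{5}$$
The first inequality shows that $\eta^*$ survives.

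Let $\eta\in\mathcal H_t$, $D=\sum_{i<t}\Delta_i$ and $\Sigma=\sum_{i<t}v_i\le T$. We use only that $K_{t-1}^\lambda(\eta,\eta^*)\le3L$, leaving slack for Appendix A.3. By (5), $D\le2\lambda\Sigma+4L/\lambda$ for every grid value.

Since $L\ge1$, the number $\sigma=\min\{1,\sqrt{L/\Sigma}\}$ lies in $[T^{-1/2},1]$. Some grid value therefore lies in $[\sigma/2,\sigma]$, and it gives
$$D\le10\max\{L,\sqrt{L\Sigma}\}.$$
By concavity, $\Sigma\le BT^{1-\kappa}D^\kappa$. So either $D\le10L$ or $D^{2-\kappa}\le100BLT^{1-\kappa}$. If $BL\le T$, then $\beta_T\ge100L$ and both cases give $D\le\beta_T$. If $BL>T$, then $D\le T\le\beta_T$. ∎

**Lemma 3 (Regret is bounded by cost).** Consider a run in which (4) holds and $\mathcal H_T\ne\emptyset$. There are $\beta_T$-elusive sequences with costs $\Gamma_1$ and $\Gamma_2$, the first of them dominated, such that every $\eta\in\mathcal H_T$ satisfies
$$\sum_tg_\eta^{S_t}(p_t)\le ek+12\min\{k\Gamma_1,\Gamma_2\}.$$

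*Proof.* Let $M_t=\|x_t\|_k$. This sequence is nondecreasing, $M_0=kN^{1/k}\le ek$, and the left side of the claim is at most $M_T$. Hölder's inequality gives
$$\sum_\eta x_t(\eta)^{k-1}\le eM_t^{k-1}.\tag{6}$$
Since $x_t\le(1+1/k)x_{t-1}$, convexity of $y\mapsto y^k$ and Lemma 1(1) give
$$M_t^k-M_{t-1}^k\le ek\,g^{S_t}_{\omega_t}(p_t)\le\tfrac32ek\,G(S_t,\omega_t).\tag{7}$$
By (4) and the scale invariance of $\phi$, any positive rescaling of the $\omega_t$ to mass at most one is $\beta_T$-elusive.

For the first sequence, let $Z=\sum_\eta x_T(\eta)^{k-1}$ and $W_t=\omega_t/Z$. It is dominated by $\nu=x_T^{k-1}/Z$. Summing (7) and applying (6),
$$M_T-M_0\le\frac{M_T^k-M_0^k}{M_T^{k-1}}\le\tfrac32e^2k\,\Gamma_1.$$

For the second, let $W_t=\omega_t/\|\omega_t\|_1$. Concavity of $y\mapsto y^{1/k}$, together with (6) and (7), gives
$$M_t-M_{t-1}\le\frac{M_t^k-M_{t-1}^k}{kM_{t-1}^{k-1}}\le\tfrac32e^2\,G(S_t,W_t).$$
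Sum over $t$, and note that $\frac32e^2<12$. ∎

**Lemma 4 (Cost is bounded by dimension).** For $\epsilon\in(0,1)$ and $d=d(\epsilon)$, every $\beta$-elusive sequence has
$$\Gamma\le16\big(T\epsilon+2d+4\sqrt{d\beta T}\big).$$

*Proof.* Let $w_t$ be the function in Lemma 1(3) for $W_t$. Put $n(u)=\sum_tp_t(\{a:w_t(a)>u\})$, so that $\Gamma\le16\int_0^1n(u)\,du$.

Fix $u\ge\epsilon$. Draw $a_t\sim p_t$ independently, and keep each index independently with probability $\theta=\min\{1,u^2/(2\beta)\}$. If $w_t(a_t)>u$, let $\eta_t$ be a hypothesis attaining $w_t(a_t)$, chosen as a function of $a_t$. Call $t$ successful if it is kept, $w_t(a_t)>u$, and
$$\sum_{i<t,\ i\text{ kept}}\Delta(a_i,\eta_t)\le u^2.$$
Given $a_t$, this sum has mean at most $\theta\beta\le u^2/2$. By Markov's inequality, the expected number of successes is at least $\theta n(u)/2$. The successful indices always satisfy Definition 3, so there are at most $d$ of them. Hence $n(u)\le2d+4d\beta/u^2$. As also $n(u)\le T$,
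$$\int_0^1n(u)\,du\le T\epsilon+2d+\int_0^\infty\min\{T,4d\beta/u^2\}\,du=T\epsilon+2d+4\sqrt{d\beta T}.\qquad∎$$

The next lemma builds the adversary. It allows random live sets, so that it also serves for Theorem 2.

**Lemma 5 (Replaying a sequence).** Let $(S_t,W_t)_{t\le T}$ be $\beta$-elusive and dominated by $\nu$, with cost $\Gamma$. There is a rule that, given an index $t$ and a set $U_t\subseteq\mathcal H$, either skips $t$ or offers a menu $S_t'\subseteq S_t$, and that has the following property.

Let $U_1,\dots,U_T$ be random sets. Let $\pi_t$ be a random distribution on $S_t'$, with $\pi_t=0$ if $t$ is skipped. Suppose that for some $b>0$,
$$\mathbb P(\eta\notin U_t)\le\frac1b\,\mathbb E\sum_{i<t}\Delta(\pi_i,\eta)\quad\text{for all }t,\eta.\tag{8}$$
Then
$$\mathbb E\sum_{t\text{ not skipped}}\ \sum_{\eta\in U_t}\nu(\eta)\,g_\eta^{S_t'}(\pi_t)\ \ge\ \frac{2^{-11}\,\Gamma}{1+\beta/b}.\tag{9}$$

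*Proof.* Assume $\Gamma>0$. Let $G_t,c_t,p_t,q_t$ be the objects of Lemma 1 for $(S_t,W_t)$. Indices with $G_t=0$ are always skipped, and we omit them from all sums. Define a probability distribution on triples by
$$Q(t,a,\eta)=\frac{G_t}\Gamma\cdot q_t(a)\cdot\frac{W_t(\eta)g_\eta^{S_t}(a)}{c_t(a)},$$
and let $\xi(t,\eta)$ be its marginal. The quantity
$$I_i(a)=\sum_{t>i}\sum_\eta\xi(t,\eta)\Delta(a,\eta)$$
measures how much $a$ reveals about the hypotheses needed after index $i$. Because the sequence is elusive,
$$\sum_iI_i(p_i)=\sum_{t,\eta}\xi(t,\eta)\sum_{i<t}\Delta(p_i,\eta)\le\beta.\tag{10}$$

*The rule.* Call $a\in S_t$ *cheap* if $I_t(a)>16(\beta/\Gamma)c_t(a)$. Call it *cleared* if
$$\sum_{\eta\notin U_t}W_t(\eta)g_\eta^{S_t}(a)>c_t(a)/2.$$
Let $F_t$ be the set of actions that are cheap or cleared. Skip $t$ if $q_t(F_t)>1/8$. Otherwise offer $S_t'=S_t\setminus F_t$, which contains the leader.

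*Every offered action is costly.* If $a\in S_t'$, then $a$ is not cleared. Apply Lemma 1(4) with $W'=W_t\mathbb 1_{U_t}$, and use $W_t\le\nu$ and $c_t(a)\ge G_t$. This gives
$$\sum_{\eta\in U_t}\nu(\eta)g_\eta^{S_t'}(a)\ge\frac{c_t(a)}2-\frac{G_t}4\ge\frac{c_t(a)}4.$$
The left side of (9) is therefore at least $P/4$, where $P=\mathbb E\sum_tc_t(\pi_t)$.

*Few indices are skipped unless many hypotheses are refuted.* By Lemma 1(2) and (10),
$$\mathbb E_Q\frac{I_t(a)}{c_t(a)}=\frac1\Gamma\sum_{t,a}\frac{G_tq_t(a)}{c_t(a)}I_t(a)\le\frac\beta\Gamma.$$
So the cheap pairs $(t,a)$ have $Q$-probability at most $1/16$. Let $Y=\sum_{t,\eta}\xi(t,\eta)\mathbb 1\{\eta\notin U_t\}$. For each realization of the sets $U_t$, Markov's inequality shows that the cleared pairs have $Q$-probability at most $2Y$. Consequently
$$\sum_{t\text{ skipped}}\frac{G_t}\Gamma\le8\sum_t\frac{G_t}\Gamma q_t(F_t)\le\frac12+16Y.$$
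Every other index has $c_t(\pi_t)\ge G_t$, so
$$P\ge\Gamma\big(\tfrac12-16\,\mathbb EY\big).\tag{11}$$

*Refuting hypotheses is costly.* Average (8) with respect to $\xi$. Since no offered action is cheap,
$$\mathbb EY\le\frac1b\,\mathbb E\sum_iI_i(\pi_i)\le\frac{16\beta P}{b\Gamma}.$$
Substituting in (11) gives $P\ge\Gamma/2-256(\beta/b)P$. Hence $P\ge2^{-9}\Gamma/(1+\beta/b)$, which proves (9). ∎

**Lemma 6 (Cost and value are equivalent).** Let $\Gamma^*(\beta)$ be the supremum of the costs of dominated $\beta$-elusive sequences. Then
$$\tfrac23\mathsf V_T(\beta)\le\Gamma^*(\beta)\le2^{12}\,\mathsf V_T(\beta).$$

*Proof.* In Definition 4, let the player answer with $\pi_t=\phi(S_t,\nu\mathbb 1_{U_t})$. The sequence $(S_t,\nu\mathbb 1_{U_t})$ is then dominated and $\beta$-elusive. By Lemma 1(1), the payoff is at most $3/2$ times its cost. This proves the first inequality.

For the second, take a sequence dominated by $\nu$. The adversary announces $\nu$ and goes through the indices in order, applying the rule of Lemma 5 to the current live set. Skipped indices use no round, and leftover rounds have nonnegative payoff. A hypothesis stops being live only when its cumulative margin exceeds $\beta$, so (8) holds with $b=\beta$. Every player therefore pays at least $2^{-12}\Gamma$. ∎

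**Proof of Theorem 1.** Work on the event of Lemma 2, and apply Lemma 3 with $\eta=\eta^*$. Lemma 6 gives $\Gamma_1\le2^{12}\mathsf V_T(\beta_T)$. Since $k\le4\log N$, bound (2) follows.

With $d=d(\epsilon)$, Lemma 4 applied to $\Gamma_2$ gives
$$\mathrm{Regret}(T)\le ek+192\big(T\epsilon+2d+4\sqrt{d\beta_TT}\big).$$
Note that $\sqrt{d\beta_TT}=10\sqrt d\,T(BL/T)^{1/(4-2\kappa)}$. If $d\beta_T\ge T$, then (3) follows from $\mathrm{Regret}(T)\le T$. Otherwise $BL<T$, so $100L\le\beta_T<T$ and $d<T$. As $k\le3L$, both $ek$ and $d$ are then at most $\sqrt{d\beta_TT}$, and (3) follows again. ∎

### A.3 Covering Numbers

Let $\mathcal H$ be arbitrary. Let $\mathcal H'\subseteq\mathcal H$ be a $T^{-2}$-cover of size $N$ in the pseudometric $\sup_{a,o}|\ell(a,o,\eta)-\ell(a,o,\eta')|$ of Xu et al. We show that LACE run on $\mathcal H'$ still satisfies (3).

The proof of (5), for $\eta\in\mathcal H'$, does not need $\eta^*\in\mathcal H'$. Let $\tilde\eta\in\mathcal H'$ be within $T^{-2}$ of $\eta^*$. The map $y\mapsto\log(1+\lambda y)$ is 1-Lipschitz on $[-1,1]$. Exchanging $\eta^*$ and $\tilde\eta$ therefore changes any $K_t^\lambda$ by at most $1/T\le L$. So $\tilde\eta$ survives, and every $\eta\in\mathcal H_t$ has $K_{t-1}^\lambda(\eta,\eta^*)\le3L$. This is all that the proof of (4) used. Lemmas 3 and 4 now bound the regret measured under $\tilde\eta$.

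Put $d=d(\epsilon)$ and $u=\max\{\epsilon,\sqrt d/T\}$. Suppose that $|r_{\tilde\eta}(a)-r^*(a)|>u$ for some $a$. Since $\Delta(a,\tilde\eta)\le T^{-2}$, taking $d+1$ copies of $(a,\tilde\eta)$ would contradict Definition 3. The true regret thus exceeds the regret under $\tilde\eta$ by at most $2Tu\le2T\epsilon+2\sqrt d$, which (3) absorbs.

## Appendix B. Proofs of the Lower Bounds and Supporting Propositions

### B.1 Proof of Proposition 1

The first bound follows from Lemmas 4 and 6. For the second, write $\mathfrak s=\mathfrak s(\epsilon)$. We claim that any random pair $(a,\eta)$ with marginals $\pi$ and $\mu$ satisfies
$$\mathbb E|r_\eta(a)-r^*(a)|\le\epsilon+2\log(1/\epsilon)\sqrt{\mathfrak s\,\Delta(\pi,\mu)}.\tag{12}$$

Put $y=\Delta(\pi,\mu)$, fix $u\ge\epsilon$, and draw $n$ independent copies of the pair. At most $\mathfrak s$ indices $j$ satisfy both $|r_{\eta_j}(a_j)-r^*(a_j)|>u$ and $\sum_{i\ne j}\Delta(a_i,\eta_j)\le u^2$. The latter sum has mean $(n-1)y$, so
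$$\mathbb P\big(|r_\eta(a)-r^*(a)|>u\big)\le\frac{\mathfrak s}n+\frac{(n-1)y}{u^2}.$$
Take $n=\lceil u\sqrt{\mathfrak s/y}\rceil$, or let $n\to\infty$ if $y=0$. The probability is then at most $2\sqrt{\mathfrak sy}/u$. Integrating over $u\in[\epsilon,1]$ proves (12).

In the game, let $W_t=\nu\mathbb 1_{U_t}$. Rounds with $W_t=0$ cost nothing. In other rounds let $\mu$ be the normalization of $W_t$, and let $\pi_t$ be the law of $a_\eta$ for $\eta\sim\mu$. For independent $\eta,\eta'\sim\mu$,
$$g_\mu^{S_t}(\pi_t)=\mathbb E[r_\eta(a_\eta)-r^*(a_\eta)]+\mathbb E[r^*(a_{\eta'})-r_\eta(a_{\eta'})].$$
Apply (12) to both terms and multiply by $\|W_t\|_1\le1$ to get
$$g_{W_t}^{S_t}(\pi_t)\le2\epsilon+4\log(1/\epsilon)\sqrt{\mathfrak s\,\Delta(\pi_t,W_t)}.$$
A hypothesis accumulates margin at most $\beta+1$ over its live rounds, so $\sum_t\Delta(\pi_t,W_t)\le\beta+1$. The Cauchy–Schwarz inequality finishes the proof. ∎

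### B.2 Proof of Theorem 2

Fix an agent and a $\beta$-elusive sequence of cost $\Gamma$ dominated by $\nu$. The adversary goes through the indices in order and applies the rule of Lemma 5, with sets $U_t$ defined below. Each index that is not skipped uses one round. For such an index, let $A_t$ and $O_t$ denote that round's action and feedback, and let $\pi_t$ be the conditional law of $A_t$ given the history. Set
$$\Lambda_t(\eta)=\prod_{i<t,\ i\text{ not skipped}}\frac{f_\eta(A_i)(O_i)}{f^*(A_i)(O_i)},\qquad U_t=\Big\{\eta:\ \big|\sqrt{\Lambda_i(\eta)}-1\big|<\tfrac12\ \text{ for all }i\le t\Big\}.$$
Once the indices run out, or an observation impossible under $f^*$ occurs, the adversary offers $\mathcal A$. This is a single menu rule, the same under every hypothesis. It uses $\eta^*$ only as a fixed reference.

We check (8) when the feedback comes from $\eta^*$. Fix $\eta$ and suppress it from $\Lambda$. Given the history before an index $i$ that is not skipped,
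$$\mathbb E\,\Lambda_{i+1}\le\Lambda_i,\qquad\mathbb E\sqrt{\Lambda_{i+1}}\ge\sqrt{\Lambda_i}\,\big(1-\rho\Delta(\pi_i,\eta)\big),$$
where the second inequality is Definition 2. While $\eta\in U_i$, the conditional expected increment of $(\sqrt{\Lambda_i}-1)^2$ is therefore at most
$$2\sqrt{\Lambda_i}\,\rho\Delta(\pi_i,\eta)\le3\rho\Delta(\pi_i,\eta).$$
Stop this process when $\eta$ leaves the live set. It starts at zero, is nonnegative, and is at least $1/4$ once stopped. Hence
$$\mathbb P_{\eta^*}(\eta\notin U_t)\le12\rho\,\mathbb E_{\eta^*}\sum_{i<t}\Delta(\pi_i,\eta),$$
which is (8) with $b=1/(12\rho)$.

Every nonnegative function $\psi$ of the history before index $t$ satisfies
$$\mathbb E_\eta\psi\ge\mathbb E_{\eta^*}[\Lambda_t(\eta)\psi]\ge\tfrac14\,\mathbb E_{\eta^*}[\mathbb 1\{\eta\in U_t\}\psi].$$
Take $\psi=g_\eta^{S_t'}(\pi_t)$, with $\psi=0$ if index $t$ is not played. Sum over $t$, average over $\eta\sim\nu$, and apply Lemma 5:
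$$\sum_\eta\nu(\eta)\,\mathbb E_\eta\mathrm{Regret}(T)\ge\frac{2^{-13}\,\Gamma}{1+12\rho\beta}.$$
The agent was arbitrary, so the right side is a lower bound on $\mathfrak R_T$. Take the supremum over sequences and use $\Gamma^*(\beta)\ge\frac23\mathsf V_T(\beta)$. ∎

### B.3 Proof of Proposition 2

Let $\mathcal H=\{+,-\}$. The actions are $a_+$, $a_-$ and $2T$ probes, and $r_\eta(a)=\mathbb 1\{a=a_\eta\}$. In problem $j$, probe $j$ returns $\eta$ and every other action returns a blank. Let $\ell(a,o,\eta)=\mathbb 1\{o=-\eta\}$. Assumption 1 holds, and $\kappa=B=\rho=1$. An agent that knows $j$ plays that probe once and then acts optimally.

Run any agent that is not given $j$ on blank feedback. It plays at most $T$ probes, so some probe $j$ is avoided with probability at least $1/2$. In problem $j$, the histories that avoid this probe have the same probabilities as in the blank run, under both hypotheses. Every action has $g_+^{\mathcal A}(a)+g_-^{\mathcal A}(a)\ge1$. The two expected regrets therefore sum to at least $T/2$. ∎

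### B.4 Proof of Theorem 3

Set
$$\theta=\min\Big\{1,\frac{\log N}{4T}\Big\}^{1/(2-\kappa)},\qquad m=\theta^\kappa,\qquad\gamma=\frac{\theta^{1-\kappa}}2,\qquad\alpha=\min\{1,\sqrt{d\theta/2}\}.$$
Let $\mathcal A=\mathcal H=\{1,\dots,N\}$ and $r_\eta(a)=\alpha\mathbb 1\{a=\eta\}$. Feedback does not depend on the action. With probability $1-m$ it is blank, and all losses are zero. Otherwise it is a string $o\in\{0,1\}^N$ of independent bits, and $\ell(a,o,\eta)=o_\eta$. The bit of the true hypothesis has mean $1/2-\gamma$, and the other bits are fair.

*The assumptions hold.* Under any true hypothesis, every other hypothesis has margin $m\gamma=\theta/2$ at every action, so the feedback is unbiased. The second moment of $X$ is $m/2\le(\theta/2)^\kappa$, so the verifier is $(\kappa,1)$-Bernstein. A transfer independent sequence of length $n$ at scale $u$ requires $u<\alpha$ and
$$(n-1)\theta/2\le u^2<\alpha^2\le d\theta/2.$$
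Thus $n\le d$, even if the reference hypothesis varies along the sequence.

*Every agent has large regret.* Let $f_0$ be the feedback distribution in which all bits are fair. Then $\mathrm{KL}(f_\eta\|f_0)\le4m\gamma^2=\theta^{2-\kappa}\le(\log N)/(4T)$.

Draw $\eta$ uniformly, fix $t$, and let $z=\mathbb P(A_t=\eta)$. If the feedback came from $f_0$, this probability would be $1/N$. The chain rule and the data processing inequality give
$$z\log N-H(z)\le\mathrm{kl}(z,1/N)\le\tfrac14\log N,$$
where $H$ and $\mathrm{kl}$ are the binary entropy and divergence. If $z\ge7/8$, then $H(z)<0.38<\frac58\log2$, which contradicts this inequality. So each round has expected regret at least $\alpha/8$. Finally,
$$\alpha\ge8^{-1/2}\min\big\{1,\sqrt d\,(\log N/T)^{1/(4-2\kappa)}\big\},$$
and $8\sqrt8<24$. ∎
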